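\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\md}{\mathrm d}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bta}{\boldsymbol\tau}
\newcommand{\uW}{\underline W}
\newcommand{\oW}{\overline W}
\newcommand{\upto}[1]{\llbracket 0,#1\rrbracket}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}

\begin{document}

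\title{Stochastic Representations of Bilateral HJBI Variational Inequalities via Finite Maxima of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of two stochastic representations, due to Huang and Wei, for stationary HJBI variational inequalities with two obstacles. The control sets are compact and the coefficients are continuous in the controls. The drift and diffusion are bounded and Lipschitz in the state. The discounted payoff is generated by a BSDE whose driver is Lipschitz, nonincreasing in $y$, and bounded at $(y,z)=(0,0)$. For ordered, bounded, continuous obstacles, we show that the lower and upper values of the mixed control--stopping game are the unique bounded viscosity solutions of the corresponding inequalities. If the obstacles are also Lipschitz, the same holds for the game with augmented control sets. We run Perron's method in a class of finite maxima of smooth functions, and one application of It\^o's formula shows that every member of this class lies below the value. The proof uses no dynamic programming, no penalization and no prior regularity of the value functions. The dissipativity and smallness conditions of the original theorem are not needed.
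\end{abstract}

\noindent\textbf{Key words:} HJBI variational inequality; mixed control--stopping game; BSDE; Perron's method; viscosity solution.

\smallskip
\noindent\textbf{AMS subject classification:} 91A15, 60H10, 49L25.

\section{Introduction}

Since the work of Isaacs \cite{Isaacs}, zero-sum differential games have been studied through the nonlinear equations satisfied by their values. For the strategies of Elliott and Kalton \cite{EK}, these values were identified as viscosity solutions by Evans and Souganidis \cite{ES} in the deterministic case, and by Fleming and Souganidis \cite{FS} for stochastic differential games (SDGs). Buckdahn and Li \cite{BL08} treated payoffs generated by backward stochastic differential equations (BSDEs) in the sense of \cite{PP}. Infinite horizon versions of their game appear in \cite{BLZ,HW1}.

When the players may also stop the game, the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation acquires two obstacles; see \cite{BF,GR}, and \cite{BL09} for a finite horizon treatment by reflected BSDEs. We consider the stationary lower ($-$) and upper ($+$) variational inequalities
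\begin{equation}\label{VI}
\min\Big\{\max\big\{\lambda W-H^\pm(x,\lambda W,DW,D^2W),\ W-\psi_1\big\},\ W-\psi_2\Big\}=0
\quad\text{in }\R^n .
\end{equation}
Here $\lambda>0$, $\psi_2\le\psi_1$, the sets $U\subset\R^{m_1}$ and $V\subset\R^{m_2}$ are nonempty and compact, and
\begin{gather*}
H^-:=\max_{u\in U}\min_{v\in V}h,\qquad H^+:=\min_{v\in V}\max_{u\in U}h,\\
h(x,y,p,A,u,v):=\tfrac12\tr\big(\sigma\sigma^\top(x,u,v)A\big)+b(x,u,v)\cdot p+f\big(x,y,p\sigma(x,u,v),u,v\big).
\end{gather*}

Huang and Wei \cite{HW2} found two representations of the bounded solutions of \eqref{VI}. Their main result, \cite[Theorem 4.2]{HW2}, uses a mixed control--stopping SDG with a BSDE payoff. Its proof constructs penalized games coupled with their own values and proves that these values converge. It then extends the dynamic programming principle to control-dependent stopping times and passes to the limit. The other representation, \cite[Theorems 3.1 and 3.2]{HW2}, adds a stopping symbol to each control set, following an idea from \cite{BC}. Both proofs rely on the theory of infinite horizon games in \cite{BLZ,HW1}.

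The purpose of this paper is to prove both results directly. We assume that $b,\sigma$ are bounded and Lipschitz in $x$, that $f$ is Lipschitz, nonincreasing in $y$ and bounded at $(y,z)=(0,0)$, and that all three are continuous in the controls. The obstacles are bounded and continuous, and for the augmented game also Lipschitz. These conditions are weaker than those of \cite{HW2}. Besides standard stochastic calculus and the basic properties of semijets, we quote two results: the solvability of the BSDE that defines the payoff, and the Crandall--Ishii lemma.

The idea is to work with functions $w=\max\{\varphi_1,\dots,\varphi_N\}$, where the $\varphi_i$ are smooth and, at each point, some $\varphi_i$ attaining the maximum satisfies the strict subsolution inequality. Perron's construction never leaves this class, so the supremum of the class is a viscosity supersolution. On the other hand, the maximizing player can secure $w$ up to an arbitrarily small error. At each time of a fine grid, this player picks such a $\varphi_i$ and plays according to it until the next grid time. It\^o's formula applies between grid times, and each change of index produces an upward jump, which can be discarded. Thus a supersolution lies below the value. By symmetry a subsolution lies above it, and the comparison principle finishes the proof.

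Enclosing a value function between two Perron envelopes is the strategy of the stochastic Perron method of Bayraktar and S\^irbu. It was applied to Dynkin games without controls in \cite{BS} and to SDGs without stopping in \cite{S14}. The closest work to ours is S\^irbu's asymptotic Perron method \cite{S15}, which also uses a deterministic time grid, for finite horizon games with an expected terminal payoff. In these papers the semisolutions are defined by exact or approximate martingale inequalities, which have to be re-established by probabilistic localization after each local modification. Our class is defined by a pointwise inequality. Its stability is therefore immediate, and the only probabilistic estimate is Lemma \ref{lem:ver}. That one estimate covers the BSDE payoff, the stopping decisions and both games.

The remaining ingredients are borrowed. The local modification in Perron's method is due to Ishii \cite{Ishii}, and we combine it with compactness as in \cite{BS}. Piecewise smooth semisolutions were used in a Perron construction for path-dependent equations in \cite{ETZ}. Sampled feedback strategies and counter-strategies come from \cite{KS}; see also \cite{FH,S15}. Building a reply to a given strategy step by step is a classical device \cite{ES,FS}, and \'Swi\k{e}ch \cite{Sw} carried out a verification of this kind with regularized viscosity solutions. The linearization of the BSDE is as in \cite{BH}.

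Section 2 contains the assumptions, the definitions and the comparison principle. Section 3 proves the representation by the mixed game, and Section 4 obtains the representation by the augmented game from the same lemmas. Section 5 concludes.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)_{t\ge0}$. Let $\cS$ be the set of stopping times with values in $[0,\infty]$. For $\rho\in\cS$, put $\upto\rho:=\{(t,\omega)\in[0,\infty)\times\Omega:t\le\rho(\omega)\}$. We write $C_b$ for the bounded continuous functions on $\R^n$, and $C_b^3$ for the $C^3$ functions that are bounded together with their derivatives up to order three. Gradients are row vectors.

\subsection{BSDEs with random terminal times}

The following standard fact is needed only to define the payoffs.

\begin{lemma}[\cite{BH,Royer}]\label{lem:bsde}
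Let $g(t,y,z)$ be a real, progressively measurable driver, uniformly Lipschitz in $(y,z)\in\R\times\R^d$. Suppose that $g(\cdot,0,0)$ is bounded and that $y\mapsto g(t,y,z)+\lambda y$ is nonincreasing. Let $\rho\in\cS$, and let $\xi$ be bounded and $\mathcal F_\rho$-measurable. Then
\begin{equation}\label{BSDE}
\md Y_t=-g(t,Y_t,Z_t)\,\md t+Z_t\,\md B_t\ \text{ on }\upto\rho,\qquad Y_\rho=\xi\ \text{ on }\{\rho<\infty\},
\end{equation}
has a unique progressively measurable solution with $Y$ bounded and continuous and $\E\int_0^{T\wedge\rho}|Z_t|^2\md t<\infty$ for all $T<\infty$.
\end{lemma}

It suffices to quote the case $\rho\equiv\infty$. The general case follows on replacing $g$ by $\lambda(\xi-y)$ for $t\ge\rho$. Indeed, after time $\rho$ the process $e^{-\lambda t}(Y_t-\xi)$ is then a bounded martingale tending to zero, so $Y=\xi$ there.

\subsection{Assumptions and definitions}

The coefficients $b$, $\sigma$, $f$ take values in $\R^n$, $\R^{n\times d}$, $\R$, respectively. We impose the following conditions.
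\begin{description}
\item[(H1)] $b(x,u,v)$ and $\sigma(x,u,v)$ are bounded, continuous in $(u,v)$, and Lipschitz in $x$ uniformly in $(u,v)$.
\item[(H2)] $f(x,y,z,u,v)$ is continuous in $(u,v)$, nonincreasing in $y$, and Lipschitz in $(x,y,z)$ uniformly in $(u,v)$. The function $f(\cdot,0,0,\cdot,\cdot)$ is bounded.
\item[(H3)] $\psi_1,\psi_2\in C_b$ and $\psi_2\le\psi_1$.
\end{description}
They follow from conditions (C1), (C2) and (C4) of \cite{HW2}. We do not assume the dissipativity condition (C3) or the smallness condition (C5) of that paper.

Let $\cU$ and $\cV$ be the sets of progressively measurable processes on $[0,\infty)$ with values in $U$ and $V$. Controls are compared $\md t\times\md\mathbb P$-almost everywhere.

\begin{definition}\label{def:strat}
A \emph{strategy} for Player 1 is a map $\alpha:\cV\to\cU$, and a \emph{stopping strategy} is a map $\bth:\cV\to\cS$, such that for all $\varrho\in\cS$ and all $v,v'\in\cV$ that agree on $\upto\varrho$,
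\[
\alpha(v)=\alpha(v')\ \text{ on }\upto\varrho,\qquad \bth[v]\wedge\varrho=\bth[v']\wedge\varrho\quad\text{a.s.}
\]
Strategies $\beta:\cU\to\cV$ and stopping strategies $\bta:\cU\to\cS$ for Player 2 are defined in the same way.
\end{definition}

Since $\psi_2\le\psi_1$, the left side of \eqref{VI} is the median of its three entries. We denote it by
\begin{equation}\label{G}
G^\pm(x,r,p,A):=\med\big\{\lambda r-H^\pm(x,\lambda r,p,A),\ r-\psi_1(x),\ r-\psi_2(x)\big\},
\end{equation}
and put $G^\pm[\varphi](x):=G^\pm(x,\varphi(x),D\varphi(x),D^2\varphi(x))$. Under (H1)--(H3), the functions $h$, $H^\pm$ and $G^\pm$ are continuous.

\begin{definition}
A lower semicontinuous function $W$ is a \emph{viscosity supersolution} of $G^\pm=0$ if $G^\pm[\varphi](x)\ge0$ whenever $\varphi\in C_b^3$ and $W-\varphi$ has a local minimum equal to zero at $x$. An upper semicontinuous function $W$ is a \emph{viscosity subsolution} if $G^\pm[\varphi](x)\le0$ at every such local maximum. A \emph{viscosity solution} is a continuous function that has both properties and satisfies $\psi_2\le W\le\psi_1$.
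\end{definition}

As $G^\pm$ is continuous, these inequalities are equivalent to the usual ones for the closed semijets $\bar J^{2,-}W$ and $\bar J^{2,+}W$; see \cite[Section 2]{CIL}. Any class of test functions between $C_b^3$ and $C^2$, such as the one in \cite{HW2}, gives the same notion.

\subsection{The comparison principle}

We include the standard doubling argument for completeness.

\begin{lemma}[{\cite[Theorem 3.2]{CIL}}]\label{lem:CI}
Let $w_1,w_2:\R^n\to\R$ be upper and lower semicontinuous, respectively, and let $k>0$. Suppose that $(\hat x,\hat y)$ maximizes $w_1(x)-w_2(y)-\frac k2|x-y|^2$, and put $p:=k(\hat x-\hat y)^\top$. Then there are symmetric matrices $A_1,A_2$ with $(p,A_1)\in\bar J^{2,+}w_1(\hat x)$, $(p,A_2)\in\bar J^{2,-}w_2(\hat y)$ and
\[
\langle A_1e,e\rangle-\langle A_2e',e'\rangle\le3k|e-e'|^2\qquad\text{for all }e,e'\in\R^n .
\]
\end{lemma}

\begin{proposition}\label{prop:comp}
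Assume {\rm(H1)--(H3)}, and let $G$ be $G^-$ or $G^+$. If $W_1$ is a bounded viscosity subsolution and $W_2$ is a bounded viscosity supersolution of $G=0$, then $W_1\le W_2$.
\end{proposition}

\begin{proof}
Suppose that $m:=W_1(x_0)-W_2(x_0)>0$. The function $\ell(x):=\log(1+|x-x_0|^2)$ has bounded first and second derivatives. For $\eta,k>0$, the function
\[
W_1(x)-\eta\ell(x)-W_2(y)-\tfrac k2|x-y|^2
\]
attains a maximum $\mu_k\ge m$ at some $(x_k,y_k)$. Hence $r_1:=W_1(x_k)$ and $r_2:=W_2(y_k)$ satisfy $r_1-r_2\ge m$. For fixed $\eta$, the points $x_k,y_k$ stay bounded as $k\to\infty$. Moreover $\frac k4|x_k-y_k|^2\le\mu_{k/2}-\mu_k\to0$, because $\mu_k$ is nonincreasing and bounded below.

Apply Lemma \ref{lem:CI} to $W_1-\eta\ell$ and $W_2$. With $p':=p+\eta D\ell(x_k)$ and $A':=A_1+\eta D^2\ell(x_k)$, we get
\begin{equation}\label{jets}
G(x_k,r_1,p',A')\le0\le G(y_k,r_2,p,A_2).
\end{equation}
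Use the matrix inequality on corresponding columns of $\sigma(x_k,u,v)$ and $\sigma(y_k,u,v)$. Together with (H1), (H2) and $r_1>r_2$, it gives
\[
h(x_k,\lambda r_1,p',A',u,v)-h(y_k,\lambda r_2,p,A_2,u,v)\le C\big(k|x_k-y_k|^2+|x_k-y_k|+\eta\big),
\]
with $C$ independent of $k,\eta,u,v$. The same bound therefore holds for $H^\pm$.

Fix $\eta$ with $C\eta<\lambda m$. As $k\to\infty$, the three entries of the median on the left of \eqref{jets} exceed those on the right by at least $\lambda m-C\eta-o(1)$, $m-o(1)$ and $m-o(1)$. For large $k$ the left median is thus strictly larger than the right one, which contradicts \eqref{jets}.
\end{proof}

\section{A Representation via the Mixed Control--Stopping SDG}

For $x\in\R^n$ and $(u,v)\in\cU\times\cV$, let $X=X^{x;u,v}$ solve
\begin{equation}\label{SDE}
\md X_t=b(X_t,u_t,v_t)\,\md t+\sigma(X_t,u_t,v_t)\,\md B_t,\qquad X_0=x,
\end{equation}
and put
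\begin{equation}\label{driver}
g(t,y,z):=f(X_t,\lambda y,z,u_t,v_t)-\lambda y .
\end{equation}
By pathwise uniqueness, control pairs that agree on $\upto\varrho$ produce states that agree on $\upto\varrho$.

Player 1 maximizes and stops at $\theta\in\cS$, while Player 2 minimizes and stops at $\tau\in\cS$. With $\rho:=\theta\wedge\tau$, the terminal payoff is
\[
\xi:=\psi_1(X_\rho)\mathbf 1_{\{\tau<\theta\}}+\psi_2(X_\rho)\mathbf 1_{\{\theta<\tau\}}+\psi_0(X_\rho)\mathbf 1_{\{\theta=\tau<\infty\}},
\]
where $\psi_0$ is either $\psi_1$ or $\psi_2$. The game of \cite{HW2} has $\psi_0=\psi_1$. We allow both choices so that the players can be interchanged.

The payoff is $J(x;u,\theta;v,\tau):=Y_0$, where $Y$ solves \eqref{BSDE}. It is a real number because $\mathcal F_0$ is trivial, so essential suprema and infima of payoffs are ordinary ones. The lower and upper values are
\begin{align*}
W^-(x)&:=\inf_{\beta,\bta}\ \sup_{u\in\cU,\,\theta\in\cS}J\big(x;u,\theta;\beta(u),\bta[u]\big),\\
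W^+(x)&:=\sup_{\alpha,\bth}\ \inf_{v\in\cV,\,\tau\in\cS}J\big(x;\alpha(v),\bth[v];v,\tau\big),
\end{align*}
with $\alpha,\bth,\beta,\bta$ as in Definition \ref{def:strat}.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)}. Then $W^-$ and $W^+$ belong to $C_b$, and they are the unique bounded viscosity solutions of the lower and upper variational inequalities \eqref{VI}, respectively.
\end{theorem}

We first construct a supersolution $\uW^\pm$ and then show that $\uW^\pm\le W^\pm$. The opposite bound will follow by interchanging the players.

\subsection{Perron's method for finite maxima}

\begin{definition}\label{def:M}
Let $\cM^\pm$ be the set of functions $w=\max\{\varphi_1,\dots,\varphi_N\}$, with $N\ge1$ and $\varphi_i\in C_b^3$, such that for every $x\in\R^n$ there is an index $i$ with
\begin{equation}\label{active}
\varphi_i(x)=w(x)\qquad\text{and}\qquad G^\pm[\varphi_i](x)<0 .
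\end{equation}
\end{definition}

The inequality $G^\pm[\varphi](x)<0$ says that, at the point $x$,
\begin{equation}\label{alt}
\varphi<\psi_2,\qquad\text{or}\qquad \varphi<\psi_1\ \text{ and }\ \lambda\varphi<H^\pm(x,\lambda\varphi,D\varphi,D^2\varphi).
\end{equation}
Hence every $w\in\cM^\pm$ satisfies $w<\psi_1$, and $\cM^\pm$ contains the constant $-M$, where $M:=1+\sup|\psi_2|$. The class is closed under finite maxima: at each point, use the index supplied by a largest function. Put
\[
\uW^\pm:=\sup_{w\in\cM^\pm}w .
\]
This function is lower semicontinuous, and $-M\le\uW^\pm\le\psi_1$.

\begin{proposition}\label{prop:perron}
Under {\rm(H1)--(H3)}, $\uW^\pm$ is a viscosity supersolution of $G^\pm=0$.
\end{proposition}

\begin{proof}
We drop the superscript. Suppose that $\varphi_0\in C_b^3$ touches $\uW$ from below at $x_0$ and that $G[\varphi_0](x_0)<0$. Let $O_r$ be the open ball of radius $r$ about $x_0$, and choose $R$ with $\varphi_0\le\uW$ on $O_R$. Take a smooth $\chi:\R^n\to[0,1]$, supported in $O_R$ and equal to $1$ near $x_0$, and set
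\[
\varphi:=\chi\,\big(\varphi_0-|\cdot-x_0|^4\big)-(1-\chi)(M+1)\in C_b^3 .
\]
Then $\varphi(x_0)=\uW(x_0)$ and $G[\varphi](x_0)<0$. Also $\varphi<\uW$ away from $x_0$, and $\varphi=-M-1$ outside $O_R$.

By continuity, there is $r\in(0,R)$ such that $G[\varphi+\varepsilon]<0$ on $O_r$ for all small $\varepsilon>0$. The lower semicontinuous function $\uW-\varphi$ is positive on the compact set $\overline O_R\setminus O_r$. So we can fix such an $\varepsilon<1$ with $\varphi+\varepsilon<\uW$ on this set.

The open sets $\{w>\varphi+\varepsilon\}$, $w\in\cM$, then cover $\overline O_R\setminus O_r$. Choose a finite subcover, and let $w\in\cM$ be the maximum of the corresponding functions and of $-M$. Then $w>\varphi+\varepsilon$ everywhere outside $O_r$.

It follows that $\max\{w,\varphi+\varepsilon\}\in\cM$. Indeed, where $w\ge\varphi+\varepsilon$, condition \eqref{active} is inherited from $w$. Every other point lies in $O_r$, and there it holds with $\varphi+\varepsilon$. But this member of $\cM$ exceeds $\uW$ at $x_0$, a contradiction.
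\end{proof}

\subsection{Verification along a time grid}

For $\delta\in(0,1]$, put $t_k:=k\delta$, and write $[t]:=t_k$ for $t\in[t_k,t_{k+1})$. For $\varphi\in C_b^3$, define
\[
\Lambda\varphi(x,u,v):=h\big(x,\lambda\varphi(x),D\varphi(x),D^2\varphi(x),u,v\big)-\lambda\varphi(x).
\]
By (H1) and (H2), $\Lambda\varphi$ is bounded, continuous, and Lipschitz in $x$ uniformly in $(u,v)$.

\begin{lemma}\label{lem:ver}
Assume {\rm(H1)} and {\rm(H2)}. Let $w=\max\{\varphi_1,\dots,\varphi_N\}$ with $\varphi_i\in C_b^3$, and let $i(\cdot)$ be a Borel map with $\varphi_{i(x)}(x)=w(x)$ for all $x$. Let $X=X^{x;u,v}$, and let $(Y,Z)$ solve \eqref{BSDE} with driver \eqref{driver}, for some $\rho\in\cS$ and some bounded $\mathcal F_\rho$-measurable $\xi$. Suppose that
\begin{itemize}
\item[\rm(a)] $\Lambda\varphi_{i(X_{[t]})}(X_{[t]},u_t,v_t)\ge0$ almost everywhere on $\{t<\rho\}$;
\item[\rm(b)] $\xi\ge w(X_\rho)$ on $\{\rho<\infty\}$.
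\end{itemize}
Then $Y_0\ge w(x)-C\sqrt\delta$, where $C$ depends only on $\lambda,b,\sigma,f$ and $\varphi_1,\dots,\varphi_N$.
\end{lemma}

\begin{proof}
Write $\phi_t:=\varphi_{i(X_{[t]})}$, and set
\[
S_t:=\phi_t(X_t),\qquad Z'_t:=D\phi_t(X_t)\,\sigma(X_t,u_t,v_t),\qquad q_t:=\Lambda\phi_t(X_t,u_t,v_t).
\]
These processes are bounded. We have $S_t\le w(X_t)$ for all $t$, with equality at the grid times. Hence $S_0=w(x)$, and the jumps $S_{t_k}-S_{t_k-}$ are nonnegative. Let $K_t$ be the sum of these jumps up to time $t$.

On $[t_k,t_{k+1})$ the index of $\phi_t$ is constant in time, $\mathcal F_{t_k}$-measurable and finitely valued. So It\^o's formula gives
\[
\md S_t=\big(q_t-g(t,S_t,Z'_t)\big)\md t+Z'_t\,\md B_t+\md K_t .
\]
By (a) and the Lipschitz property of the $\Lambda\varphi_i$, we have $q_t\ge-C|X_t-X_{[t]}|$ for $t<\rho$.

Put $\Delta:=Y-S$. By (H2), taking difference quotients in $y$ and then in $z$, we can write
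\[
g(t,Y_t,Z_t)-g(t,S_t,Z'_t)=-c_t\Delta_t+(Z_t-Z'_t)\zeta_t\quad\text{on }\upto\rho .
\]
Here $c$ and $\zeta$ are progressively measurable, $c\ge\lambda$, and both are bounded by constants depending only on $\lambda$ and $f$. Set $c=\lambda$ and $\zeta=0$ after $\rho$.

Fix $T<\infty$. By Girsanov's theorem, $B'_t:=B_t-\int_0^t\zeta_s\,\md s$ is a Brownian motion on $[0,T]$ under an equivalent probability $\mathbb Q$. With $\Gamma_t:=\exp(-\int_0^tc_s\,\md s)\le e^{-\lambda t}$, we obtain
\[
\md(\Gamma_t\Delta_t)=\Gamma_t\big(-q_t\,\md t+(Z_t-Z'_t)\,\md B'_t-\md K_t\big)\quad\text{on }\upto{T\wedge\rho}.
\]
The stochastic integral is a $\mathbb Q$-martingale, since all the other terms are bounded. By (b), $\Delta_\rho\ge0$ on $\{\rho<\infty\}$. Taking expectations and discarding $\md K\ge0$, we get
\[
\Delta_0\ \ge\ \E^{\mathbb Q}\Big[\Gamma_{T\wedge\rho}\Delta_{T\wedge\rho}+\int_0^{T\wedge\rho}\Gamma_tq_t\,\md t\Big]
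\ \ge\ -\|\Delta\|_\infty e^{-\lambda T}-C\int_0^Te^{-\lambda t}\,\E^{\mathbb Q}|X_t-X_{[t]}|\,\md t .
\]
Under $\mathbb Q$, the process $X$ has bounded drift $b+\sigma\zeta$ and bounded diffusion coefficient. Thus $\E^{\mathbb Q}|X_t-X_{[t]}|\le C\sqrt\delta$, with $C$ independent of $T$. Letting $T\to\infty$ proves the lemma.
\end{proof}

We next check that sampled feedback can be played in both games. Fix $x$ and $\delta$, a Borel map $a:\R^n\times V\to U$ and a Borel set $\cD\subset\R^n$. We say that $(u,\theta)$ \emph{follows $(a,\cD)$ against $v$} if, with $X=X^{x;u,v}$,
\begin{equation}\label{follow}
u_t=a(X_{[t]},v_t),\qquad\theta=\inf\{t_k:X_{t_k}\in\cD\},
\end{equation}
where $\inf\emptyset=\infty$. Clearly such a $\theta$ is a stopping time.

\begin{lemma}\label{lem:play}
Assume {\rm(H1)}.
\begin{itemize}
\item[\rm(i)] There are a strategy $\alpha$ and a stopping strategy $\bth$ such that $(\alpha(v),\bth[v])$ follows $(a,\cD)$ against $v$, for every $v\in\cV$.
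\item[\rm(ii)] If $a$ does not depend on its second argument, then for every strategy $\beta$ there is a pair $(u,\theta)$ that follows $(a,\cD)$ against $\beta(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given $v$, solve \eqref{SDE} successively on the intervals $[t_k,t_{k+1}]$ with the control $a(X_{t_k},v_t)$. Define $\alpha(v)$ and $\bth[v]$ by \eqref{follow}.

Let $v=v'$ on $\upto\varrho$. If the two states agree up to $t_k\wedge\varrho$, then $\alpha(v)=\alpha(v')$ on $\upto{t_{k+1}\wedge\varrho}$, so the states agree up to $t_{k+1}\wedge\varrho$. By induction, both the states and the controls agree on $\upto\varrho$. Hence also $\bth[v]\wedge\varrho=\bth[v']\wedge\varrho$.

(ii) Take any $u^0\in\cU$. Given $u^k$, let $u^{k+1}$ equal $u^k$ on $[0,t_k)$ and $a\big(X_{t_k}^{x;u^k,\beta(u^k)}\big)$ on $[t_k,\infty)$. Let $u\in\cU$ be the control that equals $u^k$ on $[0,t_k)$ for every $k$. Nonanticipativity gives $\beta(u)=\beta(u^k)$ on $[0,t_k]$, and therefore $X_{t_k}^{x;u,\beta(u)}=X_{t_k}^{x;u^k,\beta(u^k)}$. This is the first identity in \eqref{follow}, and the second one defines $\theta$.
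\end{proof}

\subsection{Identification of the value functions}

\begin{proposition}\label{prop:below}
Under {\rm(H1)--(H3)}, $\uW^\pm\le W^\pm$.
\end{proposition}

\begin{proof}
Let $w=\max\{\varphi_1,\dots,\varphi_N\}\in\cM^\pm$. Let $i(x)$ be the least index satisfying \eqref{active}, which is a Borel function of $x$, and put $\cD:=\{w<\psi_2\}$. By \eqref{alt}, for $x\notin\cD$,
\[
\max_{u}\min_{v}\Lambda\varphi_{i(x)}(x,u,v)>0\quad\text{(lower case)},\qquad
\min_{v}\max_{u}\Lambda\varphi_{i(x)}(x,u,v)>0\quad\text{(upper case)}.
\]
Fix a dense sequence $(\bar u_j)_{j\ge1}$ in $U$, and let $x\notin\cD$. In the lower case, let $a(x,v)$ be the first $\bar u_j$ with $\min_{v'}\Lambda\varphi_{i(x)}(x,\bar u_j,v')>0$; this does not depend on $v$. In the upper case, let $a(x,v)$ be the first $\bar u_j$ with $\Lambda\varphi_{i(x)}(x,\bar u_j,v)>0$. Such $j$ exist by continuity. For $x\in\cD$, put $a(x,v):=\bar u_1$. In both cases $a$ is Borel and
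\begin{equation}\label{select}
\Lambda\varphi_{i(x)}\big(x,a(x,v),v\big)>0\qquad\text{for all }x\notin\cD,\ v\in V .
\end{equation}

Suppose that $(u,\theta)$ follows $(a,\cD)$ against $v$. Let $\tau\in\cS$ be arbitrary, and put $\rho=\theta\wedge\tau$. For $t<\rho$ we have $X_{[t]}\notin\cD$, so \eqref{select} gives condition (a) of Lemma \ref{lem:ver}. Condition (b) also holds. If $\rho=\theta<\infty$, then $w(X_\rho)<\psi_2(X_\rho)\le\xi$, and if $\tau<\theta$, then $w(X_\rho)<\psi_1(X_\rho)=\xi$. Hence
\begin{equation}\label{guarantee}
J(x;u,\theta;v,\tau)\ge w(x)-C\sqrt\delta\qquad\text{for every }\tau\in\cS,
\end{equation}
with $C$ independent of $\delta$ and of the players' choices.

In the upper case, the pair $(\alpha,\bth)$ from Lemma \ref{lem:play}(i) now shows that $W^+(x)\ge w(x)-C\sqrt\delta$. In the lower case, given any $(\beta,\bta)$, take $(u,\theta)$ from Lemma \ref{lem:play}(ii) and use \eqref{guarantee} with $v=\beta(u)$ and $\tau=\bta[u]$. This gives $W^-(x)\ge w(x)-C\sqrt\delta$. Finally, let $\delta\to0$ and take the supremum over $w$.
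\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider the \emph{dual game}, in which the maximizer has control set $V$ and the minimizer has control set $U$. It has the same state equation, and its other data are
\[
\hat f(x,y,z,v,u):=-f(x,-y,-z,u,v),\qquad(\hat\psi_1,\hat\psi_2,\hat\psi_0):=(-\psi_2,-\psi_1,-\psi_0).
\]
These data satisfy (H1)--(H3), and $\hat\psi_0$ is $\hat\psi_1$ or $\hat\psi_2$. The dual BSDE is solved by $(-Y,-Z)$, so the dual payoff is $-J$. From the definitions, and because the median is odd,
\[
\hat W^\mp=-W^\pm,\qquad \hat G^\mp(x,r,p,A)=-G^\pm(x,-r,-p,-A).
\]
Apply Propositions \ref{prop:perron} and \ref{prop:below} to the dual game and change the sign. We obtain a bounded upper semicontinuous subsolution $\oW^\pm$ of $G^\pm=0$ with $\oW^\pm\ge W^\pm$ and $\oW^\pm\ge\psi_2$. The same two propositions for the original game, together with Proposition \ref{prop:comp}, now yield
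\begin{equation}\label{sandwich}
\uW^\pm\le W^\pm\le\oW^\pm\le\uW^\pm .
\end{equation}
Thus $W^\pm$ is bounded and continuous, lies between $\psi_2$ and $\psi_1$, and is both a subsolution and a supersolution. Uniqueness follows from Proposition \ref{prop:comp}.
\end{proof}

\begin{remark}
The proof never uses the nonanticipativity of the opponent's stopping strategy, since \eqref{guarantee} holds for every stopping time $\tau$. The stopping strategies that it constructs are nonanticipative. Consequently, under (H1)--(H3), the values do not change if $\bta$ and $\bth$ range over all maps from $\cU$ and $\cV$ into $\cS$.
\end{remark}

\begin{corollary}
If {\rm(H1)--(H3)} hold and $H^-=H^+$, then $W^-=W^+$.
\end{corollary}

\begin{proof}
The two variational inequalities coincide, so this is the uniqueness in Theorem \ref{thm:main}.
\end{proof}

\section{A Representation via the Augmented SDG}

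Choose $\mathbf u\in\R^{m_1}\setminus U$ and $\mathbf v\in\R^{m_2}\setminus V$, and put $\widetilde U:=U\cup\{\mathbf u\}$ and $\widetilde V:=V\cup\{\mathbf v\}$. Let $\widetilde b,\widetilde\sigma,\widetilde f$ agree with $b,\sigma,f$ for controls in $U\times V$. For the remaining controls, set $\widetilde b=0$, $\widetilde\sigma=0$ and
\[
\widetilde f(x,y,z,u,v):=
\begin{cases}
\lambda\psi_1(x),&u\in U,\ v=\mathbf v,\\
\lambda\psi_2(x),&u=\mathbf u,\ v\in V,\\
\lambda\psi_0(x),&u=\mathbf u,\ v=\mathbf v.
\end{cases}
\]
Again $\psi_0=\psi_1$ gives the game of \cite{HW2}. The added controls are isolated points. So if the obstacles are bounded and Lipschitz, the new coefficients inherit (H1) and (H2).

Let $\widetilde J(x;u,v):=Y_0$ be given by \eqref{SDE}, \eqref{driver} and \eqref{BSDE} with these coefficients and with $\rho\equiv\infty$. Using controls and strategies with values in $\widetilde U$ and $\widetilde V$, define
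\[
\widetilde W^-(x):=\inf_\beta\sup_u\widetilde J(x;u,\beta(u)),\qquad
\widetilde W^+(x):=\sup_\alpha\inf_v\widetilde J(x;\alpha(v),v).
\]

\begin{theorem}\label{thm:aug}
Assume {\rm(H1)--(H3)}, and let $\psi_1,\psi_2$ be Lipschitz. Then $\widetilde W^\pm=W^\pm$. In particular, $\widetilde W^-$ and $\widetilde W^+$ are the unique bounded viscosity solutions of the lower and upper variational inequalities \eqref{VI}, respectively.
\end{theorem}

\begin{proof}
Let $w\in\cM^\pm$, and take $i(\cdot)$, $\cD$ and $a$ from the proof of Proposition \ref{prop:below}. Extend $a$ by $a(x,\mathbf v):=a(x,v_0)$ for a fixed $v_0\in V$. Put $\widetilde a(x,v):=\mathbf u$ for $x\in\cD$, and $\widetilde a(x,v):=a(x,v)$ otherwise. In the lower case, $\widetilde a$ does not depend on $v$.

Let $\widetilde\Lambda$ be the operator $\Lambda$ for the augmented coefficients. We claim that
\[
\widetilde\Lambda\varphi_{i(x)}\big(x,\widetilde a(x,v),v\big)>0\qquad\text{for all }x\in\R^n,\ v\in\widetilde V .
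\]
For $x\in\cD$, the left side is at least $\lambda(\psi_2-w)(x)>0$. For $x\notin\cD$ and $v=\mathbf v$, it equals $\lambda(\psi_1-w)(x)>0$. The remaining case is \eqref{select}.

Now apply Lemma \ref{lem:play} to $(\widetilde a,\emptyset)$ and Lemma \ref{lem:ver} with $\rho\equiv\infty$, both for the augmented coefficients. They give $\widetilde W^\pm\ge w-C\sqrt\delta$ for all $\delta\in(0,1]$. By \eqref{sandwich}, it follows that $\widetilde W^\pm\ge\uW^\pm=W^\pm$.

The augmented game built from the dual data has payoff $-\widetilde J$. The inequality just proved, applied to those data, therefore reads $-\widetilde W^\pm\ge-W^\pm$. This completes the proof.
\end{proof}

\section{Conclusions}

Under (H1)--(H3), the bounded solution of each inequality in \eqref{VI} is a supremum of finite maxima of smooth functions, and each such maximum can be secured, up to an arbitrarily small error, by sampled feedback. This yields the representation by the mixed game and, for Lipschitz obstacles, the representation by the augmented game. The argument is qualitative. The constant in Lemma \ref{lem:ver} depends on the functions $\varphi_i$, so we obtain no rate in $\delta$ for the approximation of the value itself.

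\begin{thebibliography}{99}

\bibitem{BC} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, Boston, 1997.

\bibitem{BS} E. Bayraktar and M. S\^irbu, Stochastic Perron's method and verification without smoothness using viscosity comparison: obstacle problems and Dynkin games, \emph{Proc. Amer. Math. Soc.} 142 (2014); arXiv:1112.4904.

\bibitem{BF} A. Bensoussan and A. Friedman, Nonlinear variational inequalities and differential games with stopping times, \emph{J. Funct. Anal.} 16 (1974), 305--352.

\bibitem{BH} P. Briand and Y. Hu, Stability of BSDEs with random terminal time and homogenization of semilinear elliptic PDEs, \emph{J. Funct. Anal.} 155 (1998), 455--494.

\bibitem{BL08} R. Buckdahn and J. Li, Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations, \emph{SIAM J. Control Optim.} 47 (2008), 444--475.

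\bibitem{BL09} R. Buckdahn and J. Li, Probabilistic interpretation for systems of Isaacs equations with two reflecting barriers, \emph{NoDEA Nonlinear Differential Equations Appl.} 16 (2009), 381--420.

\bibitem{BLZ} R. Buckdahn, J. Li and N. Zhao, Representation of limit values for nonexpansive stochastic differential games, \emph{J. Differential Equations} 276 (2021).

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{ETZ} I. Ekren, N. Touzi and J. Zhang, Viscosity solutions of fully nonlinear parabolic path dependent PDEs: Part II, \emph{Ann. Probab.} 44 (2016), 2507--2553.

\bibitem{EK} R. J. Elliott and N. J. Kalton, The existence of value in differential games, \emph{Mem. Amer. Math. Soc.} 126 (1972).

\bibitem{ES} L. C. Evans and P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations, \emph{Indiana Univ. Math. J.} 33 (1984), 773--797.

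\bibitem{FH} W. H. Fleming and D. Hern\'andez-Hern\'andez, On the value of stochastic differential games, \emph{Commun. Stoch. Anal.} 5 (2011), 341--351.

\bibitem{FS} W. H. Fleming and P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, \emph{Indiana Univ. Math. J.} 38 (1989), 293--314.

\bibitem{GR} M. K. Ghosh and K. S. Mallikarjuna Rao, A probabilistic approach to second order variational inequalities with bilateral constraints, \emph{Proc. Indian Acad. Sci. Math. Sci.} 113 (2003), 431--442.

\bibitem{HW1} S. Huang and Q. Wei, Infinite-horizon non-autonomous zero-sum stochastic recursive differential games and HJBI equations, arXiv:2605.12926, 2026.

\bibitem{HW2} S. Huang and Q. Wei, Stochastic representations of stationary HJBI-type variational inequalities with bilateral constraints, arXiv:2606.19705, 2026.

\bibitem{Isaacs} R. Isaacs, \emph{Differential Games}, Wiley, New York, 1965.

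\bibitem{Ishii} H. Ishii, Perron's method for Hamilton--Jacobi equations, \emph{Duke Math. J.} 55 (1987), 369--384.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, New York, 1988.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{Royer} M. Royer, BSDEs with a random terminal time driven by a monotone generator and their links with PDEs, \emph{Stoch. Stoch. Rep.} 76 (2004), 281--307.

\bibitem{S14} M. S\^irbu, Stochastic Perron's method and elementary strategies for zero-sum differential games, \emph{SIAM J. Control Optim.} 52 (2014); arXiv:1305.5083.

\bibitem{S15} M. S\^irbu, Asymptotic Perron's method and simple Markov strategies in stochastic games and control, \emph{SIAM J. Control Optim.} 53 (2015); arXiv:1402.7030.

\bibitem{Sw} A. \'Swi\k{e}ch, Another approach to the existence of value functions of stochastic differential games, \emph{J. Math. Anal. Appl.} 204 (1996), 884--897.

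\end{thebibliography}

\end{document}
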